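# Short convergence proofs for two parallel methods for pseudomonotone equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hieu, Thai and Kumam introduced two parallel methods for finding a common solution of finitely many pseudomonotone equilibrium problems and fixed point problems for demiclosed quasi-nonexpansive mappings in a Hilbert space. This paper gives short, self-contained proofs of both strong convergence theorems. For the hybrid method, under a Lipschitz-type condition, one estimate with a free test point both validates the cuts and identifies the limit. The first cut must retain the nearest solution, which is automatic under the initialization used in the original proof. For the viscosity linesearch method, under joint weak continuity on an open set containing the feasible set, a one-step bound replaces the boundedness lemma and the two-case argument. Examples show why the initialization and the meaning of the subgradients must be specified.

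**Keywords** Equilibrium problem · Fixed point problem · Hybrid method · Viscosity method · Strong convergence

**Mathematics Subject Classification** 90C33 · 47J25 · 65K10

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $f:C\times C\to\mathbb R$ and $S:C\to C$, write
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad Fix(S)=\{x\in C:Sx=x\}.$$

**Problem 1.1** Given finite families $\{f_i\}_{i\in I}$ and $\{S_j\}_{j\in J}$, find a point of
$$\Omega=\bigcap_{i\in I}EP(f_i,C)\cap\bigcap_{j\in J}Fix(S_j).$$

The extragradient method for equilibrium problems [12] solves two convex programs per iteration. For variational inequalities, Malitsky and Semenov [9] used an idea of Popov [11] to obtain a hybrid method that needs only one. Hieu [5, 6] carried their method over to bifunctions. Hieu, Thai and Kumam [7] then treated Problem 1.1, and their main result is the strong convergence of a parallel method of this type [7, Theorem 3.1]. A second result [7, Theorem 4.1] concerns a viscosity method with a linesearch, in the line of [8, 14, 15, 16].

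We prove both results without using any lemma of [7]. The closest proofs known to us are those in [5, 6, 7, 9] for the first method and in [7, 14, 15] for the second. The simplifications are as follows.

(a) The earlier hybrid proofs derive a distance estimate for solutions only, and need a second argument to show that cluster points are solutions. We derive the estimate for every point of $C$, by adding three inequalities. It then does both jobs.

(b) One nonnegative summable sequence controls all the residuals of a subproblem, and one weak cluster point gives convergence of the whole sequence. The sequence lemma of [9], the subdifferential sum rule and the Kadec–Klee property are not needed.

(c) For the viscosity method, we show that each late step either ends near the solution or lowers the squared error by a fixed multiple of the stepsize. This removes the preliminary boundedness proof, Maingé's lemma [8] with its two cases, and the square summability of the stepsizes. The linesearch facts that [7] imports from [14] are either proved here or avoided.

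Several ingredients are borrowed. The inequalities added in (a) are those of [5, 6, 7], and a free test point is a familiar device in extragradient analysis; see [10]. The treatment of the sets $Q_n$ is standard [1]. The alternative in (c) is classical for diminishing stepsizes, and related arguments appear in [3, 4, 13]. The distinction between vanishing and nonvanishing linesearch steps follows [12, 14].

The printed statements in [7] require some care. Theorem 3.1 there allows arbitrary initial data, for which it is false. We prove it for the initialization that its proof uses, and for any other whose first cut retains the claimed limit. Remark 4.1 records how we read the second theorem.

Section 2 contains standard facts. Sections 3 and 4 give the two proofs, and Section 5 gives the examples.

## 2 Preliminaries

We use the following elementary facts [2]. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. A coercive, lower semicontinuous, strongly convex function on $C$ has a unique minimizer. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $x\in H$, $u\in K$,
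$$\langle x-P_Kx,u-P_Kx\rangle\le0,\qquad \|P_Kx-u\|^2\le\|x-u\|^2-\|x-P_Kx\|^2. \tag{1}$$
A function that is subdifferentiable on $C$ is the supremum of its continuous affine minorants, so it is lower semicontinuous.

Each bifunction $f=f_i$ and each mapping $S=S_j$ will satisfy some or all of the following hypotheses of [7].

**Condition 1**

- A1. For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- A2. There are $c_1,c_2>0$, common to all $i$, such that for $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$
- A3. If $x_n\rightharpoonup x$ in $C$ and $y\in C$, then $\limsup_n f(x_n,y)\le f(x,y)$.
- A4. For $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.

**Condition 2**

- B1. $Fix(S)\neq\emptyset$, and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in Fix(S)$.
- B2. If $x_n\rightharpoonup x$ in $C$ and $Sx_n-x_n\to0$, then $Sx=x$.

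The next two lemmas are well known. We include their proofs for completeness.

**Lemma 2.1** *Let $\varphi$ be convex and subdifferentiable on $C$, and let $x\in H$. The minimizer $u$ of $\varphi+\frac12\|x-\cdot\|^2$ over $C$ satisfies*
$$\varphi(u)-\varphi(y)\le\langle u-x,y-u\rangle\qquad\forall y\in C.$$

*Proof* Compare $u$ with $u+s(y-u)$ for $s\in(0,1)$. By convexity,
$$0\le s(\varphi(y)-\varphi(u))+s\langle u-x,y-u\rangle+\tfrac{s^2}2\|y-u\|^2.$$
Divide by $s$ and let $s\to0$. □

**Lemma 2.2** *Under* A1, A3, A4 *and* B1, *the set $\Omega$ is closed and convex.*

*Proof* It suffices to check that
$$Fix(S)=\bigcap_{x\in C}\{p\in C:\|Sx-p\|\le\|x-p\|\},\qquad EP(f,C)=\bigcap_{x\in C}\{p\in C:f(x,p)\le0\},$$
since all sets on the right are closed and convex. The inclusions "$\subset$" follow from B1 and A1. For the first reverse inclusion, take $x=p$. For the second, let $y\in C$ and $x=p+s(y-p)$. Then
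$$0=f(x,x)\le(1-s)f(x,p)+sf(x,y)\le sf(x,y).$$
Dividing by $s$ and letting $s\downarrow0$, we get $f(p,y)\ge0$ from A3. □

## 3 The parallel hybrid method

By adding zero bifunctions or identity mappings, we may take $I=J$.

**Condition 3**

- C1. $\lambda,k>0$ and $2\lambda(c_1+c_2)+1/k\le1$.
- C2. $\gamma_n\in[0,1]$ and $\limsup_n\gamma_n<1$.

In [7], the inequality in C1 is strict and $\liminf_n\gamma_n(1-\gamma_n)>0$, so that case is included. Essentially the present form of C2 appears in [5].

**Algorithm 3.1** ([7]) Take $x_0,x_1\in H$ and $y_0^i,y_1^i\in C$. For $n\ge1$ and $i\in I$, set
$$\begin{aligned}
y_{n+1}^i&=\operatorname*{argmin}_{y\in C}\{\lambda f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2\},\\
z_{n+1}^i&=\gamma_ny_{n+1}^i+(1-\gamma_n)S_iy_{n+1}^i,\\
\epsilon_n^i&=k\|x_n-x_{n-1}\|^2+2\lambda c_1\|y_n^i-y_{n-1}^i\|^2-(1-\tfrac1k-2\lambda c_2)\|y_{n+1}^i-y_n^i\|^2,\\
C_n&=\{u\in H:\|z_{n+1}^i-u\|^2\le\|y_{n+1}^i-u\|^2\le\|x_n-u\|^2+\epsilon_n^i\ \ \forall i\in I\},\\
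Q_n&=\{u\in H:\langle x_0-x_n,u-x_n\rangle\le0\},\\
x_{n+1}&=P_{C_n\cap Q_n}(x_0).
\end{aligned}$$

Every constraint is affine in $u$, so $C_n\cap Q_n$ is closed and convex.

Call the start *regular* if $x_1=x_0$ and each $y_1^i$ is given by the first formula with $n=0$. The points $x_0\in H$ and $y_0^i\in C$ remain arbitrary. The proof in [7] uses both properties, in the induction of its Lemma 3.2(i) and in its inequality (13) for $n=1$.

**Lemma 3.1** *Assume* A2 *and* A4. *Let $n\ge2$, or let $n=1$ and the start be regular. Then, for all $i\in I$ and $y\in C$,*
$$\|y_{n+1}^i-y\|^2\le\|x_n-y\|^2+\epsilon_n^i+2\lambda f_i(y_n^i,y). \tag{2}$$

*Proof* Omit $i$. Lemma 2.1 for $y_{n+1}$, Lemma 2.1 for $y_n$, and A2 give
$$\begin{aligned}
\lambda[f(y_n,y_{n+1})-f(y_n,y)]&\le\langle y_{n+1}-x_n,y-y_{n+1}\rangle,\\
\lambda[f(y_{n-1},y_n)-f(y_{n-1},y_{n+1})]&\le\langle y_n-x_n,y_{n+1}-y_n\rangle+\langle x_n-x_{n-1},y_{n+1}-y_n\rangle,\\
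\lambda[f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})]&\le\lambda c_1\|y_n-y_{n-1}\|^2+\lambda c_2\|y_{n+1}-y_n\|^2 .
\end{aligned}$$
Add these and multiply by $2$. The left side becomes $-2\lambda f(y_n,y)$. The first two inner products contribute exactly
$$\|y-x_n\|^2-\|y-y_{n+1}\|^2-\|y_{n+1}-y_n\|^2-\|y_n-x_n\|^2,$$
and the third contributes at most $k\|x_n-x_{n-1}\|^2+\frac1k\|y_{n+1}-y_n\|^2$. Discarding $-\|y_n-x_n\|^2$ leaves (2). □

**Theorem 3.1** *Let Conditions 1–3 hold, let $\Omega\ne\emptyset$, and put $x^\dagger=P_\Omega(x_0)$. Suppose that the start is regular or, more generally, that $x^\dagger\in C_1\cap Q_1$. Then Algorithm 3.1 is well defined and $x_n\to x^\dagger$ strongly.*

*Proof* **The cuts retain $x^\dagger$.** We have $\|z_{n+1}^i-x^\dagger\|\le\|y_{n+1}^i-x^\dagger\|$ by B1, and $f_i(y_n^i,x^\dagger)\le0$ by A1. Hence $x^\dagger\in C_n$ whenever (2) holds. In particular, a regular start gives $x^\dagger\in C_1\cap Q_1$, because $Q_1=H$. If $x^\dagger\in C_n\cap Q_n$, then $x_{n+1}$ exists and $x^\dagger\in Q_{n+1}$ by (1). By induction, $x^\dagger\in C_n\cap Q_n$ for all $n\ge1$.

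Put $d_n=\|x_n-x_0\|^2$ and $d=\|x^\dagger-x_0\|^2$. Expanding squares, the inclusions $x_{n+1}\in Q_n$ and $x^\dagger\in Q_n$ read
$$\|x_{n+1}-x_n\|^2\le d_{n+1}-d_n,\qquad\|x^\dagger-x_n\|^2\le d-d_n. \tag{3}$$
Thus $\{d_n\}$ is nondecreasing and bounded, and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.

**The residuals vanish.** Fix $i$, omit it, and put $s_n=\|x_{n+1}-x_n\|^2+\epsilon_n$. Since $x_{n+1}\in C_n$,
$$0\le\|z_{n+1}-x_{n+1}\|^2\le\|y_{n+1}-x_{n+1}\|^2\le s_n .$$
By C1,
$$\epsilon_n\le k\|x_n-x_{n-1}\|^2+2\lambda c_1\big(\|y_n-y_{n-1}\|^2-\|y_{n+1}-y_n\|^2\big).$$
The last term telescopes, so $\sum_ns_n<\infty$. Therefore $\epsilon_n$, $y_n-x_n$ and $z_n-x_n$ all tend to $0$.

As $z_{n+1}-y_{n+1}=(1-\gamma_n)(Sy_{n+1}-y_{n+1})$, C2 gives $Sy_n-y_n\to0$. As $\{x_n\}$ is bounded and $y_{n+1}-x_n\to0$, (2) gives
$$\liminf_n f(y_n,y)\ge0\qquad\forall y\in C.$$

**One cluster point suffices.** Let $p$ be a weak cluster point of $\{x_n\}$. It is also a weak cluster point of each $\{y_n^i\}\subset C$, so B2 and A3 give $p\in\Omega$. Hence
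$$d\le\|p-x_0\|^2\le\lim_nd_n,$$
and the second inequality in (3) yields $x_n\to x^\dagger$. □

## 4 The parallel viscosity linesearch method

Let $F:C\to H$ be $L$-Lipschitz and $\mu$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ on $C$ with $\mu>0$. If $\Omega$ is nonempty, closed and convex, there is a unique $x^*\in\Omega$ with
$$\langle Fx^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega. \tag{4}$$
It is the fixed point of the contraction $P_\Omega(\mathrm{Id}-sF)$ of $\Omega$, where $0<s<2\mu/L^2$.

Let $\mathscr L:C\times C\to\mathbb R$ have the following properties.

- L1. $\mathscr L(x,x)=0$ and $\mathscr L(x,y)\ge\frac\beta2\|x-y\|^2$, for some $\beta>0$.
- L2. $\mathscr L$ is jointly sequentially weakly continuous. Each $\mathscr L(x,\cdot)$ is strongly convex and differentiable, with derivative zero at $x$.

**Condition 4** Each $f_i$ satisfies A1, A4 and the following strengthening of A3.

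- A3a. $f_i$ is defined and jointly sequentially weakly continuous on $\Delta\times\Delta$, where $\Delta\supset C$ is open and convex.

Here $g\in\partial_2f_i(v,x)$ means that $f_i(v,u)\ge f_i(v,x)+\langle g,u-x\rangle$ for all $u\in\Delta$, and A4 refers to these subgradients.

**Condition 5** The parameters are positive and satisfy:

- D1. $\rho_n\to\rho\in(0,\infty)$.
- D2. $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- D3. $\sum_{i\in I}w_n^i=1$, and $\liminf_nw_n^i>0$ for each $i$.
- D4. $\gamma_n^0+\sum_{j\in J}\gamma_n^j=1$, and $\liminf_n\gamma_n^0\gamma_n^j>0$ for each $j$.

In [7] it is also assumed that $\rho<1$ and $\sum_n\alpha_n^2<\infty$.

**Algorithm 4.1** ([7]) Take $x_0\in C$ and $\alpha,\eta\in(0,1)$. Given $x_n$, perform Steps 1–3 for each $i\in I$, and then Step 4.

1. Let $y_n^i$ minimize $f_i(x_n,\cdot)+\mathscr L(x_n,\cdot)/\rho_n$ over $C$. Put $\ell_n^i=\mathscr L(x_n,y_n^i)/\rho_n$.
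2. If $y_n^i=x_n$, put $v_n^i=x_n$. Otherwise put $v_n^i=x_n+\theta_n^i(y_n^i-x_n)$, where $\theta_n^i$ is the first of $\eta,\eta^2,\dots$ for which
$$f_i(v_n^i,x_n)-f_i(v_n^i,y_n^i)\ge\alpha\ell_n^i. \tag{5}$$
3. Choose $g_n^i\in\partial_2f_i(v_n^i,x_n)$ and put $z_n^i=P_{C\cap H_n^i}(x_n)$, where
$$H_n^i=\{u\in H:\langle g_n^i,x_n-u\rangle\ge f_i(v_n^i,x_n)\}.$$
4. Put
$$z_n=\sum_{i\in I}w_n^iz_n^i,\qquad t_n=P_C(z_n-\alpha_nFz_n),\qquad x_{n+1}=\gamma_n^0t_n+\sum_{j\in J}\gamma_n^jS_jt_n.$$

**Remark 4.1** The statement of [7, Theorem 4.1] names the limit $P_\Omega(x_0)$, while its proof concerns $x^*$. The two agree when $Fx=x-x_0$. Also, [7] does not specify the set on which the subgradient inequality holds. Example 5.2 shows that it cannot be just $C$.

In the two lemmas below, assume Condition 4, L1, L2, D1 and $\Omega\ne\emptyset$.

**Lemma 4.1** *Algorithm 4.1 is well defined, and $\Omega\subset C\cap H_n^i$ for all $i,n$.*

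*Proof* Omit $i$. The objective in Step 1 is coercive, lower semicontinuous and strongly convex, so $y_n$ exists. Comparison with $x_n$ gives
$$f(x_n,y_n)+\ell_n\le0. \tag{6}$$
Suppose $y_n\ne x_n$. As the trial step tends to $0$, the left side of (5) tends to $-f(x_n,y_n)\ge\ell_n>\alpha\ell_n$, so the search stops. Finally, for $p\in\Omega$, A1 gives
$$\langle g_n,x_n-p\rangle\ge f(v_n,x_n)-f(v_n,p)\ge f(v_n,x_n).\qquad\square$$

**Lemma 4.2** *Fix $i\in I$. If $x_n\rightharpoonup p$ and $x_n-z_n^i\to0$ along a subsequence, then $p\in EP(f_i,C)$.*

*Proof* Omit $i$ and work along the subsequence. We first show:

$(*)$ If $u_n\rightharpoonup u$ in $C$ and $h_n\in\partial_2f(u_n,x_n)$, then $\{h_n\}$ is bounded.

By L1 and L2, $\frac\beta2\|x_n-p\|^2\le\mathscr L(x_n,p)\to0$. If $\|h_n\|\to\infty$ along a further subsequence, then $x_n'=x_n+h_n/\|h_n\|^2$ tends to $p$ and eventually lies in $\Delta$. This gives $1\le f(u_n,x_n')-f(u_n,x_n)\to0$, which is absurd.

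Taking $u_n=x_n$ in $(*)$ and using (6), we get
$$\frac\beta{2\rho_n}\|y_n-x_n\|^2\le\ell_n\le-f(x_n,y_n)\le\|h_n\|\,\|y_n-x_n\|.$$
So $\{y_n\}$ and $\{\ell_n\}$ are bounded, and we may assume that $y_n\rightharpoonup y$ and $\ell_n\to\ell\ge0$.

Suppose that $f(p,q)<0$ for some $q\in C$. For $s\in(0,1)$, comparison with $x_n+s(q-x_n)$ in Step 1 gives
$$f(x_n,y_n)+\ell_n\le sf(x_n,q)+\mathscr L(x_n,x_n+s(q-x_n))/\rho_n. \tag{7}$$
By L2, the limit of the right side is $sf(p,q)+o(s)$, which is negative for small $s$. Hence
$$f(p,y)+\ell<0. \tag{8}$$
In particular $y\ne p$, so $\ell\ge\frac\beta{2\rho}\|y-p\|^2>0$. The linesearch is therefore performed for all large $n$, and we may assume that $\theta_n\to\theta$.

If $\theta=0$, the last rejected trial points $x_n+(\theta_n/\eta)(y_n-x_n)$ converge weakly to $p$. They violate (5), so in the limit $-f(p,y)\le\alpha\ell$. This contradicts (8), and thus $\theta>0$.

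By convexity, $0=f(v_n,v_n)\le(1-\theta_n)f(v_n,x_n)+\theta_nf(v_n,y_n)$. Together with (5) and $z_n^i\in H_n^i$, this gives
$$\alpha\theta_n\ell_n\le f(v_n,x_n)\le\langle g_n,x_n-z_n^i\rangle .$$
Since $v_n\rightharpoonup p+\theta(y-p)$, the sequence $\{g_n\}$ is bounded by $(*)$. So the right side tends to $0$, whereas the left side tends to $\alpha\theta\ell>0$. This contradiction proves the lemma. □

**Theorem 4.1** *Let Conditions 2, 4, 5 and* L1, L2 *hold. Let $F$ be strongly monotone and Lipschitz, and let $\Omega\ne\emptyset$. Then the sequence of Algorithm 4.1 converges strongly to the solution $x^*$ of* (4). *If $Fx=x-x_0$, the limit is $P_\Omega(x_0)$.*

*Proof* Put $e_n=\|x_n-x^*\|^2$, $r_n=\|z_n-x^*\|$ and
$$R_n=\sum_{i\in I}w_n^i\|x_n-z_n^i\|^2+\sum_{j\in J}\gamma_n^0\gamma_n^j\|S_jt_n-t_n\|^2 .$$
Convex combinations satisfy $\|\sum_j\gamma_ja_j\|^2=\sum_j\gamma_j\|a_j\|^2-\sum_{j<l}\gamma_j\gamma_l\|a_j-a_l\|^2$. With B1, (1) and Lemma 4.1, this gives
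$$\begin{aligned}
e_{n+1}&\le\|t_n-x^*\|^2-\sum_{j\in J}\gamma_n^0\gamma_n^j\|S_jt_n-t_n\|^2,\\
\|t_n-x^*\|^2&\le r_n^2-2\alpha_n\langle Fz_n,z_n-x^*\rangle+\alpha_n^2\|Fz_n\|^2,\\
r_n^2&\le e_n-\sum_{i\in I}w_n^i\|x_n-z_n^i\|^2 .
\end{aligned}$$
Add these inequalities, and use
$$\langle Fz_n,z_n-x^*\rangle\ge\mu r_n^2+\langle Fx^*,z_n-x^*\rangle,\qquad\|Fz_n\|^2\le2L^2r_n^2+2\|Fx^*\|^2.$$
As soon as $2\alpha_nL^2\le\mu$, we obtain
$$\frac{R_n}{\alpha_n}+\mu r_n^2+2\langle Fx^*,z_n-x^*\rangle\le\frac{e_n-e_{n+1}}{\alpha_n}+2\alpha_n\|Fx^*\|^2. \tag{9}$$

Fix $\delta>0$. We claim that
$$e_{n+1}\le\max\{2\delta,\ e_n-\mu\delta\alpha_n\}\qquad\text{for all large }n. \tag{10}$$
Suppose not, and work along the indices where (10) fails. There the right side of (9) is at most $\mu\delta+o(1)$, while the left side is at least $R_n/\alpha_n+\mu r_n^2-2\|Fx^*\|r_n$. Hence $\{z_n\}$ is bounded and $R_n\to0$.

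By D3 and D4, $x_n-z_n^i\to0$ and $S_jt_n-t_n\to0$ for all $i,j$. Also $\|t_n-z_n\|\le\alpha_n\|Fz_n\|\to0$. Thus $x_n$, $t_n$ and $x_{n+1}$ all differ from $z_n$ by vectors tending to $0$.

Pass to a subsequence with $z_n\rightharpoonup p$. Then $p\in\Omega$, by B2 and Lemma 4.2. Now (4) and (9) give $\limsup r_n^2\le\delta$, and hence $\limsup e_{n+1}\le\delta$. But $e_{n+1}>2\delta$ at these indices. This proves (10).

Since $\sum_n\alpha_n=\infty$ and $e_n\ge0$, (10) forces $e_n\le2\delta$ for arbitrarily large $n$. By (10) again, $e_n$ then stays at most $2\delta$. As $\delta$ was arbitrary, $x_n\to x^*$. □

**Remark 4.2** As the proof of $(*)$ shows, L1 and L2 make weak and strong sequential convergence coincide in $C$. They therefore exclude $\mathscr L(x,y)=\frac12\|x-y\|^2$ when, for example, $C$ is an infinite-dimensional ball. If $\Delta=H$, our proof covers this $\mathscr L$ for every $C$. Apart from the existence of $y_n$, which is clear in this case, weak continuity of $\mathscr L$ was used only twice. In $(*)$ it ensured $x_n'\in\Delta$, which is now trivial, and $x_n'\rightharpoonup p$ suffices for the rest. In (7), the last term now equals $s^2\|q-x_n\|^2/(2\rho_n)$, which is $O(s^2)$ uniformly in $n$.

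## 5 Examples

In both examples $H=\mathbb R$, there is one bifunction, and $S=\mathrm{Id}$.

**Example 5.1** *Theorem 3.1 fails for arbitrary initial data.* Let $C=\mathbb R$ and $f=0$, so that $\Omega=\mathbb R$. Take any admissible parameters and put $a=1-1/k-2\lambda c_2$. Then $0<a<1<k$. Since $y_{n+1}=z_{n+1}=x_n$, the set $C_n$ is $\mathbb R$ if $\epsilon_n\ge0$ and is empty otherwise.

(i) If $x_0=x_1=0$ and $y_0=y_1=1$, then $\epsilon_1=-a<0$, and $x_2$ does not exist.

(ii) If $x_0=y_0=y_1=0$ and $x_1=1$, then $\epsilon_1=k-a>0$ and $Q_1=[1,\infty)$. By induction, $\epsilon_n\ge0$ and $x_n=1$ for all $n\ge1$, although $P_\Omega(x_0)=0$.

So neither requirement of a regular start can simply be omitted.

**Example 5.2** *Theorem 4.1 fails for subgradients relative to $C$.* Let $C=[0,1]$ and $f(x,y)=x-y$, so that $\Omega=\{1\}$. Take $Fx=x+1$, $\mathscr L(x,y)=\frac12(x-y)^2$, $\rho_n=\frac12$, $\alpha_n=1/(n+2)$ and $x_0=0$.

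If $x_n=0$, then $y_n=\frac12$ and $v_n=\eta/2$. The number $g_n=-1/\alpha_n$ satisfies the subgradient inequality for $f(v_n,\cdot)$ at $0$ on $C$. It gives $z_n=\eta\alpha_n/2$ and $x_{n+1}=t_n=0$. The iterates therefore remain at $0\notin\Omega$.

## 6 Conclusion

With a valid first cut, convergence of the hybrid method follows from estimate (2) and a telescoping sum. Convergence of the viscosity method follows from the linesearch lemma and the one-step bound (10). Both proofs use only elementary Hilbert space facts, and they cover all parameter values allowed in [7].
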